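# A Short Analysis of Correlated Sequential Halving via Global Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Among $n$ data points, the medoid is the one whose average distance to the dataset is smallest. Baharav and Tse [1] showed that Correlated Sequential Halving finds it from $T$ distance computations with error probability at most $3\log n\cdot\exp(-T/(16\tilde H_2\sigma^2\log n))$. Their proof, like the standard analysis of Sequential Halving, conditions on the points that survive each round. We give a simpler proof with no conditioning: we count the points of the whole dataset that beat the medoid, and sum a geometric series. It yields the same constants for every $n$ and also covers the variant that reuses samples.

The original theorem has a refined form that ignores the hardest points up to a cutoff $T/(n\log n)$. We show that this form is false as printed. We prove it with the cutoff $T/(4n\log n)$ that the original argument supports, and then with the cutoff $T/(2n\lceil\log n\rceil)$, whose constant is optimal.

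## 1 Introduction

A dataset is often summarized by its most central member. Finding that member by brute force takes quadratically many distance computations, which is too many for large datasets.

Formally, take $n\ge2$ points $x_1,\dots,x_n$ and a nonnegative distance function $d$, which need not be a metric. The medoid, assumed unique, is the point minimizing

$$\theta_i \triangleq \frac1n\sum_{j=1}^n d(x_i,x_j).$$

Each $\theta_i$ can be estimated from randomly chosen reference points $x_j$, so the search can be treated as a multi-armed bandit problem [2]. Baharav and Tse [1] observed that comparisons become more accurate when all candidates share their reference points. They built this into Sequential Halving [3], and their main theorem bounds the error probability of the resulting algorithm.

### 1.1 Contribution

We give a simpler proof of that theorem. The proof in [1] works conditionally on the random set of survivors. It sorts this set, removes its hardest quarter, translates ranks among survivors into ranks in the dataset, and applies Markov's inequality to what remains. It needs fresh samples in each round, and it is written for $n$ a power of two.

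We replace all of the work with survivors by one geometric series. Our proof has no conditioning, no random index sets, no translation of ranks and no divisibility assumption. It also does not use independence between rounds. As a result it covers the estimators that reuse old samples, which the experiments of [1] use but its analysis excludes.

One part of the original statement has to be corrected. Theorem 2.1 of [1] contains a bound in terms of a hardness measure $\tilde H_2$, which we prove exactly as stated. It also contains a refinement that involves only the ranks $i\ge T/(n\log n)$. **With this cutoff the refinement is false**, as we show by an example in $\ell_1$.

The cause is a lost factor of four. The per-round lemma of [1] uses the rank $i_r=n/2^{r+2}$, whereas the last step sets $i_{r_{\max}}=n/2^{r_{\max}}$. Restoring the factor gives the cutoff $T/(4n\log n)$, which is our Theorem 2.1. Theorem 2.2 goes further and determines the best possible constant in the cutoff.

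### 1.2 Theoretical Basis

We first describe the idea. Give the medoid rank 1, and rank the other points from hardest to easiest to tell apart from it. In any one round, the point of rank $i$ looks at least as good as the medoid with probability at most $e^{-\lambda i}$, where $\lambda$ depends on the round and on the hardness of the dataset.

The standard proof replaces these probabilities by one common upper bound. It then pays for every point it counts, so it must count only survivors. If we keep the decay in $i$, we can afford to count every point, including those already eliminated. The expected number of points of rank above $y+1$ that beat the medoid is at most

$$\sum_{i>y+1}e^{-\lambda i}\le \frac{e^{-\lambda y}}{\lambda},$$

however large $n$ is. A round that keeps $s$ points can lose the medoid only if this number reaches $s-y$. Markov's inequality with $y=2s/3$ then gives the theorem.

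### 1.3 Related Works

The closest argument, and the simplest earlier one we know, is that of Karnin, Koren and Somekh [3], which [1] adapts. We keep its outer frame of a Chernoff bound, Markov's inequality for a count, and a union bound over rounds. This use of Markov's inequality goes back to Median Elimination [4]. Zhao et al. [5] give a finer analysis of Sequential Halving for finding a nearly optimal arm.

Other analyses of elimination algorithms allow samples to accumulate. The analysis of Successive Rejects [6] compares the best arm with a fixed list of arms, as we do, but its union bound leaves a prefactor quadratic in $n$. Jamieson and Talwalkar [7] treat halving deterministically, given error envelopes valid for all arms. Li et al. [8] use a union bound to study cumulative halving for a Bayesian objective.

Our Lemma A.2 is an elementary quantitative Borel–Cantelli estimate, and we claim no novelty for it. Estimates of this kind appear in [9], and truncating before taking expectations is a classical device [10]. What we have not found in earlier work is the observation that such an estimate, applied to all arms at once, gives the halving bound with its logarithmic prefactor.

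## 2 Correlated Sequential Halving

We write $\log$ for the base 2 logarithm, $L\triangleq\lceil\log n\rceil$ and $[n]\triangleq\{1,\dots,n\}$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. The algorithm of [1] is as follows, with ties broken arbitrarily.

> **Algorithm 1 (Correlated Sequential Halving).** Given an integer budget $T$, start from $S_0=[n]$. For $r=0,\dots,L-1$:
>
> 1. Draw a uniformly random subset $\mathcal J_r\subseteq[n]$ of size $t_r=\big(1\vee\lfloor T/(|S_r|L)\rfloor\big)\wedge n$.
> 2. Compute $\hat\theta_i^{(r)}=\frac1{t_r}\sum_{j\in\mathcal J_r}d(x_i,x_j)$ for all $i\in S_r$.
> 3. If $t_r=n$, stop and return the point of $S_r$ with the lowest estimate. Otherwise keep the $\lceil|S_r|/2\rceil$ points with the lowest estimates as $S_{r+1}$.
>
> If the loop finishes, return the only point of $S_L$.

Let $x_1$ be the medoid and put $\Delta_i\triangleq\theta_i-\theta_1$. The sub-Gaussian constant of a bounded random variable $X$ is the least $v\ge0$ such that $\mathbb E e^{u(X-\mathbb EX)}\le e^{u^2v^2/2}$ for all real $u$.

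**Definition 1** (following [1]). For independent uniform $I,J\in[n]$, let $\sigma$ be the sub-Gaussian constant of $d(x_I,x_J)$, and let $\rho_i\sigma$ be that of $d(x_1,x_J)-d(x_i,x_J)$.

We number the points so that $\Delta_2/\rho_2\le\dots\le\Delta_n/\rho_n$. Thus our index $i$ is the rank written $(i)$ in [1]. For a cutoff $c\ge0$, define

$$h(c)\triangleq\min_{2\vee c\,\le\, i\,\le\, n}\frac{\Delta_i^2}{i\rho_i^2\sigma^2},\qquad \varepsilon(c)\triangleq3\log n\cdot\exp\left(-\frac{T\,h(c)}{16\log n}\right),$$

with the conventions $\Delta_i/0=\infty$ and $\min\emptyset=\infty$. A larger cutoff gives a smaller bound $\varepsilon(c)$. We can now state the main theorem.

**Theorem 2.1.** *Let $T\ge n\log n$. Algorithm 1 makes at most $T$ distance computations, and it fails to return the medoid with probability at most*

$$\varepsilon\left(\frac{T}{4n\log n}\right)\ \le\ 3\log n\cdot\exp\left(-\frac{T}{16\tilde H_2\sigma^2\log n}\right),\qquad\text{where}\quad \tilde H_2\triangleq\max_{i\ge2}\frac{i\rho_i^2}{\Delta_i^2}.$$

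The displayed inequality holds because its right side is $\varepsilon(0)$. The proof of the theorem is in Appendix A.

### 2.1 Lower bounds

The statement printed in [1] bounds the error by $\varepsilon(T/(n\log n))$. However, a round with just over $T/(nL)$ survivors is still inexact, and half that many close rivals can push the medoid out. This obstruction determines how far the cutoff can be raised.

**Theorem 2.2.**

*(a) For all $n\ge2$ and $T\ge n\log n$, the error probability of Algorithm 1 is at most $\varepsilon(T/(2nL))$.*

*(b) Fix $\kappa>1/2$. For every sufficiently large power of two $n$, there are $n$ points under $\ell_1$ distance and a budget $n\log n\le T=O(n\log^2n)$ for which the error probability exceeds $\varepsilon(\kappa T/(n\log n))$.*

Taking $\kappa=1$ refutes the printed cutoff. Both parts are proved in Appendix B, and neither is needed for Theorem 2.1.

## 3 Summary

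The guarantee for Correlated Sequential Halving follows from a tail bound on the empirical rank of the medoid in the whole dataset. This removes the survivors from the analysis, permits the reuse of samples, and leads to the optimal constant in the cutoff. Like the original analysis, ours uses only pairwise comparisons with the medoid. It does not address the question in [1] of how much can be gained from higher order correlation.

# Appendices

## A Proof of Theorem 2.1

The sizes $|S_r|=\lceil n/2^r\rceil$ and $t_r$ are deterministic. We may therefore draw every $\mathcal J_r$ in advance and define $\hat\theta_i^{(r)}$ for **all** $i\in[n]$, whether or not the algorithm computes it. We say that $i\ge2$ *beats the medoid* in round $r$ if $\hat\theta_i^{(r)}\le\hat\theta_1^{(r)}$.

We start with the usual Chernoff bound. Its one outside ingredient is Hoeffding's comparison theorem [11, Theorem 4]: if $Z$ and $Z'$ are sums of $t$ uniform draws from a finite list of reals, without and with replacement respectively, then $\mathbb Ef(Z)\le\mathbb Ef(Z')$ for every continuous convex $f$.

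**Lemma A.1.** *Point $i$ beats the medoid in round $r$ with probability at most $\exp\big(-t_r\Delta_i^2/(2\rho_i^2\sigma^2)\big)$.*

*Proof.* The numbers $z_j=d(x_1,x_j)-d(x_i,x_j)+\Delta_i$ have mean zero, and the event is that $Z\triangleq\sum_{j\in\mathcal J_r}z_j\ge t_r\Delta_i$. If $\rho_i=0$, then $Z=0$ and the event is empty. Otherwise the comparison theorem gives $\mathbb Ee^{uZ}\le e^{t_ru^2\rho_i^2\sigma^2/2}$. Apply Markov's inequality to $e^{uZ}$ with $u=\Delta_i/(\rho_i\sigma)^2$. ∎

The next lemma takes the place of the analysis of the survivors.

**Lemma A.2.** *Let $\lambda>0$ and $0\le y<s$. If events $E_2,\dots,E_n$ satisfy $\mathbb P(E_i)\le e^{-\lambda i}$ for all $i>y+1$, then*

$$\mathbb P(\text{at least } s \text{ of them occur})\le\frac{e^{-\lambda y}}{\lambda(s-y)}.$$

*Proof.* Let $N$ count the events with $i>y+1$ that occur. At most $y$ indices lie in $[2,y+1]$, so $s$ occurrences force $N\ge s-y$. Now apply Markov's inequality, using

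$$\mathbb EN\le\sum_{i>y+1}e^{-\lambda i}\le\int_y^\infty e^{-\lambda v}\,dv=\frac{e^{-\lambda y}}{\lambda}.\qquad∎$$

To handle every $n$ at once we use $L\le\frac43\log n$. This follows from $L<\log n+1$ when $n\ge8$, and from checking $8^L\le n^4$ when $2\le n\le7$.

*Proof of Theorem 2.1.* Put $c=T/(4n\log n)$, $h=h(c)$ and $a=Th/(16\log n)$. (If $h(c)=\infty$, argue with a finite $h$ and let it tend to infinity.) We may assume $a\ge1$, since otherwise the claimed bound exceeds 1.

A round with $t_r=n$ is exact, so an error requires the medoid to be dropped in a round with $t=t_r<n$. Fix such a round and let $s=\lceil|S_r|/2\rceil$. By the definition of $t$, we have $T/(|S_r|L)\le n\wedge2t$. Since $|S_r|L\le\frac83s\log n$, this gives

$$\frac{2s}3\ge c\qquad\text{and}\qquad\frac{hst}{3}\ge a.\tag{1}$$

Set $y=2s/3$ and $\lambda=ht/2$. Each $i>y+1$ lies above the cutoff, so by Lemma A.1 it beats the medoid with probability at most $e^{-\lambda i}$. If the medoid is dropped, at least $s$ points beat it. Since $s-y=y/2$ and $\lambda y\ge a\ge1$, Lemma A.2 gives

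$$\mathbb P(\text{the medoid is dropped in round } r)\le\frac{2e^{-\lambda y}}{\lambda y}\le2e^{-a}.$$

Summing over rounds bounds the error probability by $2Le^{-a}\le3\log n\cdot e^{-a}=\varepsilon(c)$.

It remains to check the budget. A round with $|S_r|\le T/L$ costs at most $T/L$, which settles the case $T\ge nL$. Otherwise $L\ge2$ and $3n/4\le T/L<n$. Then $t_0=t_1=1$, so the first two rounds together cost $n+\lceil n/2\rceil\le2T/L+\frac12$. Every later round has $|S_r|\le3n/4\le T/L$. The total is thus an integer no larger than $T+\frac12$, and hence at most $T$. ∎

**Remark 1 (reusing samples).** Suppose each inexact round averages all $t_0+\dots+t_r$ samples drawn so far, as in Remark 1 of [1], while a round with $t_r=n$ still uses exact values. The sets $\mathcal J_0,\dots,\mathcal J_r$ are independent, so the moment generating functions in Lemma A.1 multiply. The lemma then holds with $t_0+\dots+t_r\ge t_r$ in place of $t_r$. The rest of the proof is unchanged, so Theorem 2.1 holds for this variant too.

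**Remark 2 (a better exponent).** With $h=h(0)$, every $y\in[0,s)$ is allowed in Lemma A.2. Choosing $y=s-1/\lambda$ bounds the failure probability of a round by $e^{1-\lambda s}$, a bound that is trivially true when $\lambda s<1$. Since $st\ge T/(4L)$, the error probability is at most $eL\exp\big(-T/(8\tilde H_2\sigma^2L)\big)$. For $n$ a power of two, this doubles the exponent of the $\tilde H_2$ bound.

## B Proof of Theorem 2.2

### B.1 Raising the cutoff

Let $c=T/(2nL)$, and define $h$ and $a\ge1$ from this $c$ as before. Fix a round with $t=t_r<n$ and $s=\lceil|S_r|/2\rceil$. The second inequality in (1) still holds. Moreover $T/L<2s(t+1)$, so

$$c<\frac{st}n+1.$$

If $t\le2n/3$, every $i>2s/3+1$ lies above the cutoff. The argument of Appendix A then bounds the failure probability of the round by $2e^{-a}$.

If $t>2n/3$, we use the points that were not sampled. In Lemma A.1 the $z_j$ sum to zero, so $Z=-\sum_{j\notin\mathcal J_r}z_j$. The comparison theorem now gives $\mathbb Ee^{uZ}\le e^{(n-t)u^2\rho_i^2\sigma^2/2}$, so that lemma also holds with $t^2/(n-t)$ in place of $t$. We may therefore apply Lemma A.2 with

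$$y=\frac{st}n,\qquad\lambda=\frac{ht^2}{2(n-t)}.$$

Here $\lambda y\ge\lambda(s-y)=hst^2/(2n)\ge hst/3\ge a\ge1$, so the round fails with probability at most $e^{-a}$. Summing over rounds proves part (a). ∎

### B.2 A counterexample for larger cutoffs

Let $8\le m\le n$ be powers of two and put $T=m(n-1)\log n$. Take the points $x_i=w_ie_i$ under $\ell_1$ distance, where $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. Let $w_1=1$, give $m/2$ *near* points the weight $1+1/n$, and give the remaining *far* points the weight 2.

Since $d(x_i,x_j)=w_i+w_j$ for $i\ne j$, any set $\mathcal J$ of size $t$ satisfies

$$\sum_{j\in\mathcal J}d(x_i,x_j)=w_i\big(t-2\,\mathbb I\{i\in\mathcal J\}\big)+\sum_{j\in\mathcal J}w_j.$$

The algorithm thus orders points by the first term on the right, which we call the score. Taking $\mathcal J=[n]$ gives $\Delta_i=(1-2/n)(w_i-1)$, so $x_1$ is the unique medoid.

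**The error probability is at least $1/n$.** While $|S_r|>m$, we have $7\le m-1\le t_r<n$. The medoid and the near points score at most $9t_r/8$, and the far points score at least $2(t_r-2)>9t_r/8$. Hence the medoid and all the near points reach the round with $|S_r|=m$.

In that round $t_r=n-1$, and with probability $1/n$ the omitted reference point is $x_1$. The medoid then scores $n-1$, while each of the $m/2$ near points scores $(1+1/n)(n-3)<n-1$. Only $m/2$ points are kept, so the medoid is dropped.

**The claimed bound is smaller than $1/n$.** A far point has $\Delta_i\ge3/4$ and $|d(x_1,x_J)-d(x_i,x_J)|\le d(x_1,x_i)=3$. By Hoeffding's lemma [11], a variable with values in $[-b,b]$ has sub-Gaussian constant at most $b$. Every far point therefore has $\Delta_i/(\rho_i\sigma)\ge1/4$. There are only $m/2$ near points, so after sorting this inequality holds at every rank $i>m/2+1$.

Let $c=\kappa T/(n\log n)\ge\kappa(m-1)$. Because $\kappa>1/2$, we have $c>m/2+1$ once $m$ exceeds a constant depending on $\kappa$. Then $h(c)\ge1/(16n)$, and

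$$\varepsilon(c)\le3\log n\cdot e^{-(m-1)/256}.$$

This is below $1/n$ as soon as $m>1+256\ln(3n\log n)$. For all large $n$, some power of two $m=O(\log n)$ meets both requirements, which proves part (b). ∎

For a concrete case, take $\kappa=1$ and $m=n=4096$. The bound printed in [1] is then below $5\times10^{-6}$, while the error probability is at least $1/4096>2\times10^{-4}$.
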